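# The Optimal Repeated Auction for a Seller and Buyers of Different Patience

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who repeatedly sells a good to strategic buyers that hold fixed independent private valuations, may leave at any time, and discount the future differently from her. The optimum was previously characterized only for deterministic posted prices and one buyer. For a more patient seller, that characterization has dimension exponential in the horizon. We find the revenue-optimal auction among all dynamic mechanisms, for any number of buyers and general discount sequences. It maximizes an explicit concave functional, charges rising prices, and allocates by scores that are updated with those prices. In an infinite game with a more patient seller, it eventually becomes efficient, and its prices converge to the highest valuation. For one buyer and geometric discounts, we show that the optimal revenue is governed by a Lorentz norm of the valuation, with sharp constants, and we obtain a closed form for uniform valuations.

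## 1 Introduction

An ad exchange that follows a user offers impressions on this user's screen to the same advertisers many times. Their valuations hardly change in the meantime, none of them can be forced to keep buying, and they need not weigh the future as the exchange does. If all participants weigh it equally, repetition gives the seller no advantage: she should run Myerson's auction [12] in every round [3].

Vanunts and Drutsa [14] showed that this fails when the discounts differ. They considered one buyer and deterministic posted prices. For a less patient seller, they proved that an up-front sale of all goods (the "big deal") is optimal. For a more patient seller, they reduced the $T$-round problem to a functional of $2^T-1$ variables and studied it numerically, without expecting a closed form in general. They left general dynamic mechanisms for future work.

In this work, we solve the general problem. First, for any number of buyers, *we reduce the search over all dynamic mechanisms to the maximization of one concave functional* (Th. 1). Revenue equivalence fails in this setting, but each allocation rule has an explicit best payment schedule. For finite supports and horizons, the optimal auction is computable in polynomial time. Unlike Myerson's auction, it cannot always be implemented in dominant strategies (Prop. 1).

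Second, we describe the allocation (Th. 2). Every optimal mechanism awards each good to a highest score. For a more patient seller, a buyer's score is a moving average of his marginal prices. As a result, in an infinite game, *exclusion and discrimination between buyers are only temporary*, whatever the distributions are.

Finally, we compute what patience is worth under geometric discounts (Sec. 5). With one buyer, Myerson's revenue is the maximum of the curve $p\,\mathbb P[V\ge p]$. A patient seller earns *an $L^r$ norm of the same curve*, up to a factor whose exact range we determine (Th. 3). For uniform valuations, the limiting optimal tariff is given by a Beta law (Th. 4). These formulas also give the optimal revenue in the posted-price problem of [14] as the seller's discount rate tends to one.

## 2 Problem statement and preliminaries

**Setup.** There are $T\in\mathbb N\cup\{\infty\}$ rounds, and the seller has one copy of a good in each. Buyer $i\in\{1,\dots,n\}$ values every copy at $V_i\in[0,1]$. The valuations are private and independent, with arbitrary known distributions. The discount sequences $\{\gamma^{\mathsf S}_t\}$ of the seller and $\{\gamma^i_t\}$ of the buyers are known, positive, summable, and start from $1$. If $a_{i,t}\in\{0,1\}$ is the allocation and $p_{i,t}$ the payment, buyer $i$ maximizes $\mathbb E\sum_t\gamma^i_t(a_{i,t}V_i-p_{i,t})$. The seller's *revenue* is $\mathbb E\sum_{i,t}\gamma^{\mathsf S}_tp_{i,t}$.

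A *mechanism* is any game to which the seller commits in advance, with arbitrary messages, private signals and randomization. There are two restrictions:

- payments are non-negative;
- a buyer may leave before any round, after which he receives and pays nothing.

Without restrictions of this kind, the parties could gain without bound by lending to each other. A mechanism comes with a measurable Bayes–Nash equilibrium, selected by the seller, in which every valuation in $[0,1]$ plays a best response. We denote the supremum of the revenue by $\mathrm{OPT}$.

**Notations and auxiliary definitions.** A *rule* $x$ is a family of Borel allocation probabilities $x_{i,t}:[0,1]^n\to[0,1]$ with $\sum_ix_{i,t}\le1$. We drop the index $i$ when only one buyer is involved, and put

$$\bar x_t(v)=\mathbb E\,x_{i,t}(v,V_{-i}),\qquad q_t(v)=\sum_{s\le t}\gamma_s\bar x_s(v),\qquad Q=q_T,\qquad Y_t=Q-q_{t-1}.$$

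Thus $Q$ is the buyer's total discounted quantity, and $Y_t$ is the part delivered from round $t$ on. A rule is *admissible* if every buyer's $Q$ is non-decreasing. Relative patience is measured by

$$\rho_t=\max_{s\le t}\gamma^{\mathsf S}_s/\gamma_s,\qquad \rho_0=0,\qquad \Delta_t=\rho_t-\rho_{t-1}. \tag{1}$$

Round $t$ is a *record round* for the buyer if $\rho_t=\gamma^{\mathsf S}_t/\gamma_t$. We assume $\sum_t\rho_t\gamma_t<\infty$. This is automatic if $T<\infty$ or if $\gamma^{\mathsf S}_t/\gamma_t$ is monotone. Discounts are *geometric* if $\gamma^{\mathsf S}_t=\gamma_{\mathsf S}^{t-1}$ and $\gamma_t=\gamma_{\mathsf B}^{t-1}$. We write $\Gamma^{\mathsf S}=\sum_t\gamma^{\mathsf S}_t$, $\Gamma^{\mathsf B}_t=\sum_{s\ge t}\gamma_s$ and $\Gamma^{\mathsf B}=\Gamma^{\mathsf B}_1$, while $\Gamma(\cdot)$ is Euler's function.

**Research questions.** (1) *Which mechanism is optimal?* (2) *Who receives the goods, and at what prices, as time passes?* (3) *How does the gain from patience depend on the distributions and the discounts?*

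**Related work.** The closest study is [14]. Its "completely active" algorithms postpone payments until every buyer strategy is optimal for some valuation. Our tariff carries this idea over to general mechanisms.

A second series of works studies worst-case regret against discounting buyers [2, 8, 9, 15]. Among them, Zuo [15] considers general single-buyer mechanisms under our two restrictions, states the constraints against misreporting and then leaving, and finds the order of the minimax regret. We solve these constraints exactly, for expected revenue and for many buyers.

A third series treats different discounts in other models. The works [6, 7] sell one item once, and [10] studies one agent with Markov types. Deviations that combine misreporting with withdrawal appear in [11]. Describing optimal auctions by virtual welfare is a standard idea [5, 12]. What is new in Sec. 4 is the law of motion of the scores and its consequences.

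## 3 General discounts: reduction to a concave functional

Myerson's argument fixes a buyer's total discounted payment but not its timing. A patient seller wants to be paid late. However, if she postpones too much, a low type can imitate a high type, take the cheap early goods, and leave. The smallest cumulative payment for a quantity $q$ that deters all such deviations turns out to be the *tariff*

$$C(q)=\int_0^1(q-Q(u))_+\,du. \tag{2}$$

This function is convex. Its subgradients at $q$ are the numbers between the lengths of the sets $\{Q<q\}$ and $\{Q\le q\}$. Keeping the payments on the tariff leads to the functional

$$\Phi(x)=\sum_{i=1}^n\sum_{t=1}^T\Delta_{i,t}\,\mathbb E\int_0^{V_i}\min\{Q_i(V_i)-Q_i(u),\,Y_{i,t}(V_i)\}\,du. \tag{3}$$

It is concave, since $Q_i$ and $Y_{i,t}$ are linear in $x$. For an admissible rule, the inner integral at $V_i=v$ equals

$$\int_0^1\min\{(Q(v)-Q(u))_+,\,Y_t(v)\}\,du=C(Q(v))-C(q_{t-1}(v)). \tag{4}$$

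**Definition 1.** The *rising-price auction* for an admissible rule $x$ collects bids $b$ once. Independently for each round $t$, it draws buyer $i$ with probability $x_{i,t}(b)$ and prices that round's good for him at

$$p_t(b_i)=\frac{C(q_t(b_i))-C(q_{t-1}(b_i))}{q_t(b_i)-q_{t-1}(b_i)}. \tag{5}$$

(If the denominator vanishes, he is drawn with probability zero.) In each of his record rounds $s$, he may accept or reject the package of all goods drawn for him from round $s$ until just before his next record round. If he accepts, he pays at once the sum of $(\gamma_t/\gamma_s)p_t(b_i)$ over the package. His answers affect nothing else.

By convexity, the prices (5) are non-decreasing in $t$ and never exceed the bid. If $\gamma^{\mathsf S}_t/\gamma_t$ is non-decreasing, every round is a record round, so the buyer pays for each good on delivery. The following theorem is proved in App. A.1.

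**Theorem 1.** *(a) The rule $x$ of any mechanism is admissible, and the revenue of the mechanism is at most $\Phi(x)$.*

*(b) For any admissible $x$, bidding truthfully and accepting all offers is an equilibrium of the rising-price auction, with revenue $\Phi(x)$.*

*Hence $\mathrm{OPT}$ is the supremum of $\Phi$ over admissible rules.*

The supremum is attained (Th. 2). With equal discounts, only the term $t=1$ survives in (3), and it is Myerson's objective. For one buyer and $\gamma_{\mathsf S}<\gamma_{\mathsf B}$, the same term survives and the only record round is the first, so we recover the "big deal" of [14].

For finite supports, we may round each bid down to the support and allocate nothing below it, because this only lowers $Q(u)$ off the support. Each minimum in (3) then becomes one variable of a linear program. The feasible interim allocations of one good form a polytope with a polynomial-time separation oracle, and its points can be implemented in polynomial time [1, 4, 5]. Applying this in each round, we get:

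**Corollary 1.** *For finite supports, finite $T$ and rational data, an optimal mechanism can be computed in time polynomial in $n$, $T$ and the size of the data.*

**Failure of the classical equivalences.** Take two buyers with uniform valuations, $T=\infty$ and $\gamma_{\mathsf B}<\gamma_{\mathsf S}$, and let the higher bidder always win. The second-price auction earns $1/3$ per round. For the same allocation, (5) gives $p_t(v)=v\,(1-\gamma_{\mathsf B}^{t-1}(1+\gamma_{\mathsf B})/2)$, and the revenue per round tends to the whole surplus $2/3$. This schedule relies on the bidder not knowing his rival's valuation. In general, such reliance cannot be avoided (the proof is in App. A.1).

**Proposition 1.** *Let two buyers have valuations $\ell$ and $1$ with equal probabilities, let $T=\infty$, and let $1/2<\gamma_{\mathsf B}<\gamma_{\mathsf S}<1$. If $\ell<1$ is close enough to $1$, then the revenue of mechanisms with a dominant-strategy (or ex post) equilibrium is bounded away from $\mathrm{OPT}$.*

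## 4 Structure of the optimal auction: scores and eventual efficiency

Delivering a unit of discounted quantity in round $t+1$ instead of round $t$ postpones its payment. The seller gains $\Delta_{t+1}$ times the current marginal price $\pi_t$. This suggests ranking the buyers by the *scores*

$$S_{i,t}(v)=\frac{\gamma^i_t}{\gamma^{\mathsf S}_t}\Big(\varphi_i(v)+\sum_{s=2}^t\Delta_{i,s}\,\pi_{i,s-1}(v)\Big), \tag{6}$$

where the *opening score* $\varphi_i$ plays the role of Myerson's ironed virtual value. The seller takes part with score $0$, and allocating to her means not selling. The following theorem needs no regularity of the distributions (the proof is in App. A.2).

**Theorem 2.** *There are a maximizer $x$ of $\Phi$ and non-decreasing functions $\varphi_i:[0,1]\to[-\infty,\infty]$ and $\pi_{i,t}:[0,1]\to[0,1]$, with $\varphi_i(V_i)$ almost surely finite and $\pi_{i,t}\le\pi_{i,t+1}$, such that the following holds.*

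*(a) Each $\bar x_{i,t}$ is non-decreasing, $\pi_{i,t}(v)$ is a subgradient of $C_i$ at $q_{i,t}(v)$, and*

$$\sum_{t\ge2}\Delta_{i,t}\,\mathbb E\big[(V_i-\pi_{i,t-1}(V_i))_+^2\big]\le2\,\mathrm{OPT}. \tag{7}$$

*(b) Every optimal mechanism almost surely allocates, in every round, to a participant with the highest score.*

*(c) Let $T=\infty$, and let each ratio $\gamma^{\mathsf S}_t/\gamma^i_t$ be non-decreasing and unbounded. Then, almost surely on $\{\max_iV_i>0\}$, every optimal mechanism gives all goods from some round on to buyers with the highest valuation. In the rising-price auction for $x$, the prices paid converge to this valuation.*

For geometric discounts with $\gamma_{\mathsf B}\le\gamma_{\mathsf S}$, formula (6) is an exponential moving average:

$$S_{t+1}=\frac{\gamma_{\mathsf B}}{\gamma_{\mathsf S}}\,S_t+\Big(1-\frac{\gamma_{\mathsf B}}{\gamma_{\mathsf S}}\Big)\pi_t.$$

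With equal discounts the scores never move, and Myerson's distortions last forever. In an infinite game, *any advantage in patience, however small, eventually removes them*. By (7), the mean squared shortfall of the marginal price is $O((\gamma_{\mathsf B}/\gamma_{\mathsf S})^t)$.

**Remark 1.** Th. 2 does not say that ties between scores may be broken arbitrarily. Both the opening scores and the tie-breaking come from the maximization of $\Phi$.

## 5 More patient seller: explicit formulas for the optimal revenue

In this section, $T=\infty$ and the discounts are geometric with $\gamma_{\mathsf B}<\gamma_{\mathsf S}<1$. The proofs are in App. A.3.

**One buyer.** For a given $Q$, it is best to deliver the goods as late as possible. The discounts then enter (3) essentially through one number, $\theta=\ln\gamma_{\mathsf S}/\ln\gamma_{\mathsf B}\in(0,1)$. Define

$$J_\theta(V)=\sup_Q\ \mathbb E\int_0^V(Q(V)-Q(u))^\theta\,du, \tag{8}$$

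where $Q:[0,1]\to[0,1]$ is non-decreasing. Let $\mathrm{OPT}^{\rm pp}\le\mathrm{OPT}$ be the optimal revenue of deterministic posted-price algorithms, which is the quantity studied in [14].

**Proposition 2.** *For one buyer,*

$$\gamma_{\mathsf S}J_\theta(V)\le\mathrm{OPT}/\Gamma^{\mathsf S}\le J_\theta(V)\qquad\text{and}\qquad\mathrm{OPT}^{\rm pp}/\Gamma^{\mathsf S}\ge J_\theta(V)-3\sqrt{1-\gamma_{\mathsf S}}.$$

Since $\gamma_{\mathsf S}\Gamma^{\mathsf S}=\Gamma^{\mathsf S}-1$, the number $J_\theta$ determines $\mathrm{OPT}$ to within the revenue of one round. To evaluate it, put $H(p)=p\,\mathbb P[V\ge p]$ and $r=1/(1-\theta)$, and consider the Lorentz $L^{1,r}$ quasi-norm

$$\|V\|_\theta=\Big(\int_0^1H(p)^r\,\frac{dp}p\Big)^{1/r}.$$

**Theorem 3.** *For every distribution and every $\theta\in(0,1)$,*

$$\Gamma(1+\theta)\,\|V\|_\theta\le J_\theta(V)\le r^{1/r}\,\|V\|_\theta.$$

*Both constants are the best possible for each $\theta$.*

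The constants lie in $[0.885,1.445]$ and tend to $1$ as $\theta\to0$ or $\theta\to1$. The norm tends to Myerson's revenue $\max H$ as $\theta\to1$, and to the whole surplus $\mathbb EV$ as $\theta\to0$. We also obtain the largest possible gain over constant pricing.

**Corollary 2.** *Over distributions on $[e^{-L},1]$, the supremum of $J_\theta(V)/\max H$ lies between $\Gamma(1+\theta)L^{1-\theta}$ and $\Gamma(1+\theta)L^{1-\theta}+1$.*

**Uniform valuations.** This is the main numerical example of [14]. Here (8) becomes the problem of maximizing $\mathbb E|X-X'|^\theta$ for i.i.d. points $X,X'$ of an interval. Its solution goes back to Pólya and Szegő [13].

**Theorem 4.** *If $V$ is uniform on $[0,1]$, then*

$$J_\theta(V)=\frac{\Gamma\big(\frac{1+\theta}2\big)\,\Gamma\big(1-\frac\theta2\big)}{2^{1+\theta}\sqrt\pi}.$$

*The supremum is attained by the quantile function of the law $\mathrm{Beta}\big(\frac{1-\theta}2,\frac{1-\theta}2\big)$.*

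Thus the marginal price is the Beta distribution function, evaluated at the fraction of $\Gamma^{\mathsf B}$ already bought. For $\theta=1/2$, the value is about $0.30$, against Myerson's $0.25$.

**Many buyers.** The same norm determines the optimal revenue of any market up to a constant factor.

**Corollary 3.** *Let buyer $i$ have rate $\gamma_i<\gamma_{\mathsf S}$, let $\theta_i=\ln\gamma_{\mathsf S}/\ln\gamma_i$, and let $m$ be the unique solution of $m=\sum_i\|(V_i-m)_+\|_{\theta_i}$. Then $0.46\,\gamma_{\mathsf S}\,m\le\mathrm{OPT}/\Gamma^{\mathsf S}\le2.45\,m$.*

## 6 Conclusions

We found the optimal repeated auction for participants of different patience. First, a convex tariff replaces revenue equivalence and reduces the problem to a concave program. Second, scores that follow the marginal prices replace virtual values, and a more patient seller eventually allocates efficiently. Finally, a Lorentz norm replaces the maximum of the revenue curve. We assumed independent valuations and known discounts, and we leave open what happens without these assumptions.

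## References

[1] S. Alaei, H. Fu, N. Haghpanah, J. Hartline, A. Malekian. Bayesian optimal auctions via multi- to single-agent reduction. *EC*, 2012.

[2] K. Amin, A. Rostamizadeh, U. Syed. Learning prices for repeated auctions with strategic buyers. *NIPS*, 2013.

[3] D. Baron, D. Besanko. Regulation and information in a continuing relationship. *Information Economics and Policy*, 1984.

[4] K. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 1991.

[5] Y. Cai, C. Daskalakis, S. M. Weinberg. An algorithmic characterization of multi-dimensional mechanisms. *STOC*, 2012.

[6] J. Correa, J. Escobar, A. Perlroth. Revenue maximization with heterogeneous discounting: auctions and pricing. Working paper, 2018.

[7] Y. Deng, J. Mao, B. Sivan, K. Wang. Optimal pricing schemes for an impatient buyer. arXiv:2106.02149.

[8] A. Drutsa. Horizon-independent optimal pricing in repeated auctions with truthful and strategic buyers. *WWW*, 2017.

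[9] A. Drutsa. Reserve pricing in repeated second-price auctions with strategic bidders. *ICML*, 2020.

[10] I. Krasikov, R. Lamba, T. Mettral. Implications of unequal discounting in dynamic contracting. *AEJ: Microeconomics*, 2023.

[11] D. Krähmer, R. Strausz. Optimal sales contracts with withdrawal rights. *Review of Economic Studies*, 2015.

[12] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[13] G. Pólya, G. Szegő. Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. *J. Reine Angew. Math.*, 1931.

[14] A. Vanunts, A. Drutsa. Optimal pricing in repeated posted-price auctions with different patience of the seller and the buyer. *NeurIPS*, 2019.

[15] S. Zuo. The power of menus in dynamic pricing: optimal regret and equivalence results. arXiv:2604.24093, 2026.

## A Missing proofs

### A.1 Proofs from Section 3

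For a non-decreasing $Q$, put $U(u)=\int_0^uQ$. Since $uq-U(u)=\int_0^u(q-Q)$, we have

$$C(q)=\max_{u\in[0,1]}\big(uq-U(u)\big),\qquad C(Q(v))=vQ(v)-U(v). \tag{A.1}$$

*Proof of Theorem 1.* (a) Fix a buyer. Let $m_t(v)\ge0$ be his expected payment in round $t$, let $M_t=\sum_{s\le t}\gamma_sm_s$, and let $W(v)=vQ(v)-M_T(v)$ be his surplus. Type $u$ can play as type $v$ for $t$ rounds and then leave, so

$$W(u)\ge uq_t(v)-M_t(v)\qquad(0\le t\le T).$$

The case $t=T$ says that $Q(v)$ is a subgradient of $W$ at $v$. Hence $Q$ is non-decreasing and $W=W(0)+U$. The case $t=0$ gives $W(0)\ge0$, and non-negativity of payments gives $W(0)\le0$.

By (A.1), therefore, $M_t(v)\ge C(q_t(v))$, with equality at $t=T$. It follows that

$$\sum_t\gamma^{\mathsf S}_tm_t\le\sum_t\rho_t\gamma_tm_t=\sum_t\Delta_t(M_T-M_{t-1})\le\sum_t\Delta_t\big(C(Q(v))-C(q_{t-1}(v))\big).$$

Now use (4), take expectations, and sum over the buyers.

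(b) Suppose that type $u$ bids $b$ while the others bid truthfully. A package is worth at most the sum of $\gamma_t(u-p_t(b))_+$ over its goods. So, whatever he observes and answers, his expected surplus is at most

$$\sum_t\big(q_t(b)-q_{t-1}(b)\big)\big(u-p_t(b)\big)_+.$$

The prices are non-decreasing over the rounds with $q_t>q_{t-1}$. Hence this sum telescopes to $uq-C(q)$ for some $q$, which is at most $U(u)$ by (A.1). Bidding $u$ and always accepting gives exactly $U(u)$.

If round $t$ belongs to the package of round $s$, then $\gamma^{\mathsf S}_s/\gamma_s=\rho_t$. So the revenue from type $v$ is

$$\sum_t\rho_t\big(C(q_t(v))-C(q_{t-1}(v))\big)=\sum_t\Delta_t\big(C(Q(v))-C(q_{t-1}(v))\big).\qquad\square$$

*Proof of Proposition 1.* In an ex post equilibrium, the proof of Th. 1(a) applies conditionally on the rival's valuation. Let $s$ be the expected $\gamma_{\mathsf B}$-discounted quantity left unsold at the profile $(\ell,\ell)$. Split the conditional integrals in (3) at $u=\ell$.

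Since $\sum_t\Delta_tY_t=\sum_t\gamma^{\mathsf S}_t\bar x_t$, the parts with $u<\ell$ contribute at most $\ell(\Gamma^{\mathsf S}-s/4)$. For $u\ge\ell$, only a buyer with valuation $1$ contributes. The minima of the two buyers sum to at most $\min\{\Gamma^{\mathsf B}+s,2\Gamma^{\mathsf B}_t\}$ against a rival with valuation $\ell$, and to at most $\Gamma^{\mathsf B}_t$ against a rival with valuation $1$. So the revenue is at most

$$\ell\Gamma^{\mathsf S}-\frac{\ell s}4+\frac{1-\ell}4\sum_t\Delta_t\min\{\Gamma^{\mathsf B}+\Gamma^{\mathsf B}_t+s,\ 3\Gamma^{\mathsf B}_t\}.$$

Only the finitely many terms with $2\Gamma^{\mathsf B}_t>\Gamma^{\mathsf B}$ depend on $s$. Thus, for $\ell$ close to $1$, the bound is largest at $s=0$.

Now take the efficient rule with fair tie-breaking and bids rounded down to the support. It has $\bar x_t(\ell)=1/4$ and $\bar x_t(1)=3/4$, so

$$\Phi=\ell\Gamma^{\mathsf S}+\frac{1-\ell}4\sum_t\Delta_t\min\{2\Gamma^{\mathsf B},\ 3\Gamma^{\mathsf B}_t\}.$$

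This dominates the bound at $s=0$ term by term. The inequality is strict at $t=2$, because $1+\gamma_{\mathsf B}<\min\{2,3\gamma_{\mathsf B}\}$. $\square$

### A.2 Proof from Section 4

*Proof of Theorem 2.* We solve smoothed finite problems and pass to the limit. The integrand in (4) is at most $\Gamma^{\mathsf B}_t$, and $\sum_t\Delta_t\Gamma^{\mathsf B}_t=\sum_t\rho_t\gamma_t<\infty$. This justifies dominated convergence in $\Phi$.

**Step 1: discretization.** Fix $k\ge1$ and put $\tau=\min\{T,k\}$. For each buyer, let $b_1<b_2<\dots$ be the multiples $b$ of $2^{-k}$ with $\mathbb P[b\le V<b+2^{-k}]>0$. They cut $[b_1,1]$ into *cells*, each containing its left endpoint. A *$k$-rule* is an admissible rule that is constant on products of cells, vanishes outside them, and allocates nothing after round $\tau$.

Given an admissible $z$, construct a $k$-rule $z^k$ as follows. Average $z$ over each product of cells. Add $\sum_{t>\tau}\gamma^i_tz_{i,t}$ to $z_{i,1}$ and delete the rounds after $\tau$. Divide everything by $1+\sum_i\sum_{t>\tau}\gamma^i_t$.

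The new total quantity is the cell average of $Q$ divided by this constant. So it is non-decreasing, and at $u$ it is at most $Q(\min\{1,u+2^{-k}\})$. By martingale convergence, $z^k\to z$ and $\bar z^k\to\bar z$ almost surely. Since $Q$ is continuous at Lebesgue-almost every $u$, Fatou's lemma in (4) gives

$$\liminf_k\Phi(z^k)\ge\Phi(z). \tag{A.2}$$

**Step 2: smoothing.** For a $k$-rule $z$, put $y^z_t(v,u)=q_{t-1}(v)-Q(u)$. By (4), a buyer's contribution to $\Phi(z)$ is

$$\mathbb E\Big[\rho_\tau\int_0^V(Q(V)-Q(u))\,du-\sum_{t=2}^\tau\Delta_t\int_0^1\big(y^z_t(V,u)\big)_+\,du\Big]. \tag{A.3}$$

Replace $y_+$ here by $\eta(y)=\varepsilon\ln(1+e^{y/\varepsilon})$. This yields a smooth concave function $\Phi^\varepsilon\le\Phi$ of the variables $\bar z_{i,t}(b_j)$.

Let $x^k$ maximize $\Phi^\varepsilon(z)+\varepsilon\sum_{t\le\tau}\mathbb E\,\mathrm{Ent}(z_t)$ over $k$-rules, where $\mathrm{Ent}$ is the entropy of the allocation among the $n+1$ participants. Choose $\varepsilon\le1/k$ so small that $\Phi-\Phi^\varepsilon$ and the entropy term are both at most $1/k$. Then $\Phi(x^k)\to\mathrm{OPT}$ by (A.2) and Th. 1.

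The uniform allocation on the cells in rounds $t\le\tau$ is a $k$-rule, and entropy has infinite slope at the boundary. So all $n+1$ probabilities in $x^k$ are positive there. The remaining constraints $Q_i(b_{j+1})\ge Q_i(b_j)$ are linear and have Lagrange multipliers $\lambda_{ij}\ge0$. Put

$$\Lambda=\Phi^\varepsilon+\sum_{i,j}\lambda_{ij}\big(Q_i(b_{j+1})-Q_i(b_j)\big).$$

For $v$ in the cell of $b_j$, whose probability is $f_j$, define at the point $x^k$

$$\sigma_t(v)=\frac1{\gamma_tf_j}\,\frac{\partial\Lambda}{\partial\bar z_t(b_j)},\qquad S_t=\frac{\gamma_t}{\gamma^{\mathsf S}_t}\,\sigma_t,\qquad\varphi=\sigma_1.$$

Set $\varphi=-\infty$ below $b_1$. For all $v$ and $t$, put $\pi_t(v)=\int_0^1\eta'(q_t(v)-Q(u))\,du$, again at $x^k$.

Stationarity says that, on each product of cells, $x^k_{i,t}$ is proportional to $\exp(\gamma^{\mathsf S}_tS_{i,t}/\varepsilon)$, with score $0$ for the seller. The variable $\bar z_t(b_j)$ enters $Q(b_j)$ and each $q_s(b_j)$, $s\ge t$, with coefficient $\gamma_t$. Hence (A.3) gives

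$$\sigma_{t+1}=\sigma_t+\Delta_{t+1}\pi_t\qquad(t<\tau), \tag{A.4}$$

which is (6).

**Step 3: monotonicity.** By stationarity and independence, $\bar x^k_t(v)$ is a strictly increasing function of $\sigma_t(v)$. Also, $\pi_t(v)$ is an increasing function of $q_t(v)$. Neither function depends on $v$.

Suppose $\varphi(v)<\varphi(v')$ for some $v,v'\ge b_1$. Induction with (A.4) gives $\sigma_t(v)<\sigma_t(v')$ and $\bar x^k_t(v)<\bar x^k_t(v')$ for all $t\le\tau$. Then $Q(v)<Q(v')$, and so $v<v'$. Equal opening scores give equal trajectories. Thus $\varphi$, $\bar x^k_t$ and $\pi_t$ are non-decreasing in $v$. Moreover, $\pi_t\le\pi_{t+1}$, since $q_t\le q_{t+1}$.

**Step 4: the main inequality.** Let $S^*_t=\max\{0,S_{1,t}(V_1),\dots,S_{n,t}(V_n)\}$ and

$$\mathcal L(z)=\langle\nabla\Lambda(\bar x^k),\bar z\rangle=\sum_{t\le\tau}\gamma^{\mathsf S}_t\,\mathbb E\sum_iz_{i,t}S_{i,t}.$$

Probabilities $w_i\propto e^{c_i/\varepsilon}$ satisfy $\sum_iw_ic_i+\varepsilon\,\mathrm{Ent}(w)=\varepsilon\ln\sum_ie^{c_i/\varepsilon}\ge\max_ic_i$. Using this, then concavity of $\Lambda$, then complementary slackness, we get

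$$\sum_{t\le\tau}\gamma^{\mathsf S}_t\,\mathbb ES^*_t\le\mathcal L(x^k)+\tfrac1k\le\Lambda(\bar x^k)-\Lambda(0)+\tfrac1k\le\mathrm{OPT}+\tfrac2k.$$

Put $\alpha_t=\eta'(y^{x^k}_t)\in(0,1)$, so that $\int_0^1\alpha_t(v,u)\,du=\pi_{t-1}(v)$. For a $k$-rule $z$, the number $\mathcal L(z)$ is obtained from (A.3) by replacing $(y^z_t)_+$ with $\alpha_ty^z_t$, summing over buyers, and adding the multiplier terms. These terms are non-negative. Also $y_+-\alpha y=(1-\alpha)y_++\alpha y_-$, where $y_-=(-y)_+$. Therefore

$$\sum_{t\le\tau}\gamma^{\mathsf S}_t\,\mathbb E\Big[S^*_t-\sum_iz_{i,t}S_{i,t}\Big]+\sum_i\sum_{t=2}^\tau\Delta_{i,t}\,\mathbb E\,G_{i,t}(V_i)\le\mathrm{OPT}-\Phi(z)+\frac2k, \tag{A.5}$$

where $G_t(v)=\int_0^1\big[(1-\alpha_t)(y^z_t)_++\alpha_t(y^z_t)_-\big]du$. All integrands on the left are non-negative.

Take $z=0$, and then the rule that allocates only in round $1$, to buyer $i$ whenever $v_i\ge b_1$. These choices bound $\mathbb ES^*_1$ and $\mathbb E[S^*_1-\varphi_i(V_i)]$. Hence $\mathbb E|\varphi_i(V_i)|\le2\,\mathrm{OPT}+4$.

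Next, use the threshold $b_j$ in place of $b_1$. Then $y^z_t=1$ for $u<b_j\le v$, so $G_t(v)\ge(b_j-\pi_{t-1}(v))_+$ for $v\ge b_j$. For any multiple $b$ of $2^{-k}$ with $\mathbb P[V\ge b]>0$, the smallest $b_j\ge b$ gives

$$\sum_{t=2}^\tau\Delta_t\,\mathbb E\big[(b-\pi_{t-1}(V))_+\mathbf 1\{V\ge b\}\big]\le\mathrm{OPT}+\tfrac2k. \tag{A.6}$$

**Step 5: the limit.** By Helly's selection theorem and a diagonal argument, along a subsequence of $k$ all the functions $\varphi_i$, $\pi_{i,t}$ and $\bar x^k_{i,t}$ converge pointwise. Along a further subsequence, all $x^k_{i,t}$ converge weakly in $L^2$ of the prior.

The weak limit $x$ is a rule whose interim allocations agree almost surely with the pointwise limits. We make them agree everywhere by changing $x$ on a null set. If exactly one valuation is exceptional, allocate only to that buyer, with the limiting interim probability. If several are, allocate nothing.

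Then $x$ is admissible, and $\Phi(x)=\lim\Phi(x^k)=\mathrm{OPT}$. By Fatou's lemma, the limit $\varphi_i(V_i)$ is integrable. Since $\varepsilon\to0$, the limit $\pi_t(v)$ lies between the lengths of $\{Q<q_t(v)\}$ and $\{Q\le q_t(v)\}$.

Fatou's lemma also carries (A.6) to the limit for dyadic $b$, and then to every $b\in[0,1]$ by approximation from below. Integrating over $b$ gives (7). This proves (a).

Now let $z$ be the rule of any optimal mechanism, so $\Phi(z)=\mathrm{OPT}$ by Th. 1. Apply (A.5) to the rules $z^k$ of Step 1. The right side tends to $0$ by (A.2). For $u>v$ we have $y^{z^k}_t(v,u)\le-Y^{z^k}_t(v)$, so $G_t(v)\ge Y^{z^k}_t(v)(\pi_{t-1}(v)-v)_+$. Fatou's lemma now gives, almost surely,

$$S^*_t=\sum_iz_{i,t}S_{i,t}\quad(t\ge1),\qquad\Delta_t\,Y^z_t(V)\,\big(\pi_{t-1}(V)-V\big)_+=0\quad(t\ge2). \tag{A.7}$$

The first identity is (b).

**Step 6: the long run.** Under the assumptions of (c), $\rho_t=\gamma^{\mathsf S}_t/\gamma_t\to\infty$. So (6) is a weighted average that converges to $\pi_\infty=\lim_t\pi_t$. Since $\sum_t\Delta_t=\infty$, (7) gives $\pi_{j,\infty}(V_j)\ge V_j$ almost surely for every $j$.

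Almost surely, a buyer $i$ who receives infinitely many goods has $Y^z_{i,t}(V_i)>0$ for all $t$. By (A.7), he then has $\pi_{i,\infty}(V_i)=V_i$. His score is the highest infinitely often, so $V_i\ge\pi_{j,\infty}(V_j)\ge V_j$ for all $j$.

If $\max_jV_j>0$, then $S^*_t>0$ from some round on, so the good is sold in all those rounds. Finally, in the rising-price auction, convexity gives $\pi_{t-1}(v)\le p_t(v)\le v$. Hence the winner's price tends to his valuation. $\square$

### A.3 Proofs from Section 5

*Proof of Proposition 2.* Put $g(y)=\sum_t\Delta_t\min\{\Gamma^{\mathsf B}y,\Gamma^{\mathsf B}_t\}/\Gamma^{\mathsf S}$. This function is increasing and linear between consecutive powers of $\gamma_{\mathsf B}$. Summation by parts gives $g(\gamma_{\mathsf B}^k)=\gamma_{\mathsf S}^k=(\gamma_{\mathsf B}^k)^\theta$. Hence $\gamma_{\mathsf S}y^\theta\le g(y)\le y^\theta$ on $[0,1]$.

Since $Y_t\le\Gamma^{\mathsf B}_t$, we have

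$$\Phi(x)\le\Gamma^{\mathsf S}\,\mathbb E\int_0^Vg\Big(\frac{Q(V)-Q(u)}{\Gamma^{\mathsf B}}\Big)du. \tag{A.8}$$

For each non-decreasing $Q:[0,1]\to[0,\Gamma^{\mathsf B}]$, equality holds for the *late rule* defined by $Y_t=\min\{Q,\Gamma^{\mathsf B}_t\}$. This proves the first claim.

For the second claim, take any $Q$ in (8), and let $I\le1$ be its value. Put $m=\lceil(1-\gamma_{\mathsf S})^{-1/2}\rceil$ and replace $Q(v)$ by $Q(\lceil mv\rceil/m)$. The new increment between $u\le v-1/m$ and $v$ is at least $Q(v)-Q(u+1/m)$. So the value falls by at most $1/m$.

Let $y_1\le\dots\le y_m$ be the values of this step function on $(0,1]$. We may assume $y_m>0$. Set $y'_m=1$ and round each ratio $y_j/y_{j+1}$ down to a power of $\gamma_{\mathsf B}$, keeping zeros as zeros. Take the value $0$ at $v=0$. The resulting numbers satisfy $y'_j\ge\gamma_{\mathsf B}^{m-1}y_j$, and $y'_l/y'_j\le y_l/y_j$ for $l<j$ with $y_j>0$. Hence $y'_j-y'_l\ge\gamma_{\mathsf B}^{m-1}(y_j-y_l)$.

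The late rule for the quantities $\Gamma^{\mathsf B}y'_j$ is deterministic: each type waits and then buys forever, or never buys. It satisfies

$$\Phi/\Gamma^{\mathsf S}\ge\gamma_{\mathsf S}^m(I-1/m)\ge I-1/m-m(1-\gamma_{\mathsf S})\ge I-3\sqrt{1-\gamma_{\mathsf S}}.$$

To implement it, post in round $t$ the price $(C(q+\gamma_t)-C(q))/\gamma_t$, where $C$ is its tariff and $q$ is the discounted quantity bought so far. A strategy with total quantity $q$ has surplus $vq-C(q)$. By (A.1), following the late rule is a best response, and it pays the prices (5). $\square$

*Proof of Theorem 3.* Assume that $V$ is not almost surely zero.

**Upper bound.** The inner integral in (8) is non-decreasing in $V$. So rounding $V$ up to a grid does not decrease $J_\theta$, while $\|V\|_\theta$ converges as the grid is refined. We may therefore assume that $V$ has finitely many positive values $v_1<\dots<v_m$.

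Lowering $Q$ off these values only helps. So take $Q(v)=\sum_ja_j\mathbf 1\{v\ge v_j\}$, with $a_j\ge0$ and $\sum_ja_j\le1$. Put $z_j=\mathbb P[V\ge v_j]$, $R_j=[0,v_j)\times[0,z_j)$ and $\Omega=\bigcup_jR_j$. Writing $V$ as a non-increasing function of a uniform variable $z$ turns the objective into $\int_\Omega h^\theta\,du\,dz$, where $h=\sum_ja_j\mathbf 1_{R_j}$.

Let $M(u,z)$ be the largest area of a rectangle $R_j$ containing $(u,z)$. Then $\int_\Omega h/M\le\sum_ja_j\le1$, and Hölder's inequality gives

$$\int_\Omega h^\theta\le\Big(\int_\Omega M^{r-1}\Big)^{1/r}.$$

Add the rectangles in decreasing order of area. Their widths and heights are oppositely ordered, so the part newly covered by $R_j$ is a rectangle $[c,v_j)\times[d,z_j)$. Its contribution to $\int_\Omega M^{r-1}$ is

$$(v_jz_j)^{r-1}(v_j-c)(z_j-d)\le(v_j^r-c^r)(z_j^r-d^r).$$

Summing over $j$,

$$\int_\Omega M^{r-1}\le\int_\Omega d(u^r)\,d(z^r)=\int_0^1\mathbb P[V>u]^r\,d(u^r)=r\|V\|_\theta^r.$$

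A constant valuation $v$ has $J_\theta=v=r^{1/r}\|V\|_\theta$, so the constant is sharp.

**Lower bound.** Define a finite measure on $[0,\infty)$ by $\mu(A)=\mathbb E[V\mathbf 1\{-\ln V\in A\}]$. With $u=Ve^{-s}$, the objective in (8) becomes

$$\int\mu(dy)\int_0^\infty e^{-s}\big(Q(e^{-y})-Q(e^{-y-s})\big)^\theta\,ds. \tag{A.9}$$

Take $Q(e^{-y})=\int_y^\infty h$ for a probability density $h$ on $[0,\infty)$. Jensen's inequality gives $\big(\int_y^{y+s}h\big)^\theta\ge s^{\theta-1}\int_y^{y+s}h^\theta$. So (A.9) is at least $\int h^\theta\,(K*\mu)$, where $K(w)=\int_w^\infty s^{\theta-1}e^{-s}ds$ for $w\ge0$. Choosing $h$ proportional to $(K*\mu)^r$ yields

$$J_\theta(V)\ge\|K*\mu\|_{L^r}.$$

For $E(w)=e^{-w}$, $w\ge0$, we have $(E*\mu)(y)=H(e^{-y})$. Hence $\|V\|_\theta=\|E*\mu\|_{L^r}$, and it remains to compare the two kernels.

The function $e^wK(w)=\int_0^\infty(w+s)^{\theta-1}e^{-s}ds$ decreases continuously from $\Gamma(\theta)$ to $0$. So it equals $\Gamma(\theta)\,\mathbb P[\xi>w]$ for a positive random variable $\xi$. Let $\Upsilon$ be the sum over $j\ge0$ of the laws of $\xi_1+\dots+\xi_j$, for independent copies of $\xi$. Exactly one renewal interval covers $w$, so

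$$\int_{[0,w]}\mathbb P[\xi>w-s]\,\Upsilon(ds)=1.$$

Thus $E=K*\nu$ for the positive measure $\nu(ds)=e^{-s}\Upsilon(ds)/\Gamma(\theta)$. Since $\int K=\Gamma(1+\theta)$, the mass of $\nu$ is $1/\Gamma(1+\theta)$. Young's inequality gives $\Gamma(1+\theta)\|E*\mu\|_{L^r}\le\|K*\mu\|_{L^r}$, as required.

**Sharpness of the lower bound.** Let $V_L$ satisfy $\mathbb P[V_L\ge p]=e^{-L}/p$ on $[e^{-L},1]$. Then $\mu$ is $e^{-L}$ times the sum of a unit atom at $0$ and Lebesgue measure on $[0,L]$. For every $Q$, we have $\int_0^L\big(Q(e^{-y})-Q(e^{-y-s})\big)dy\le s$. So Hölder's inequality in (A.9) gives

$$J_\theta(V_L)\le e^{-L}\big(1+\Gamma(1+\theta)L^{1-\theta}\big),\qquad\text{while}\qquad\|V_L\|_\theta\ge e^{-L}L^{1-\theta}. \tag{A.10}$$

Let $L\to\infty$. $\square$

*Proof of Corollary 2.* The lower bound follows from Th. 3 and (A.10) for $V_L$, whose $\max H$ is $e^{-L}$. Any $V\ge e^{-L}$ has $\max H=e^{-L'}$ with $L'\le L$, and it is stochastically dominated by $V_{L'}$. The upper bound then follows from (A.10). $\square$

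*Proof of Theorem 4.* If $\mu$ is the law of $Q(V)$, the objective equals $\frac12\iint|x-y|^\theta\,d\mu\,d\mu$. Every law on $[0,1]$ arises in this way. Since $|x|^\theta$ is a positive multiple of $\int_0^\infty(1-\cos\xi x)\,\xi^{-1-\theta}d\xi$, this quadratic form is non-positive on signed measures of total mass zero. So $\mu$ is optimal if $P(x)=\int|x-y|^\theta\mu(dy)$ is constant on $[0,1]$.

Take $\mu=\mathrm{Beta}(a,a)$ with $a=(1-\theta)/2$. Then $P$ is absolutely continuous, and $P'(x)=\theta\,(A(x)-A(1-x))$, where $A(x)=\int_0^x(x-y)^{\theta-1}\mu(dy)$. The substitution $y=xs/(1-x+xs)$ gives

$$A(x)=\frac{\mathrm B(a,\theta)}{\mathrm B(a,a)}\,\big(x(1-x)\big)^{-a}.$$

This is symmetric about $1/2$, so $P$ is constant. Hence $J_\theta=P(0)/2=\mathrm B(a+\theta,a)/(2\,\mathrm B(a,a))$. The duplication formula gives the stated value. $\square$

*Proof of Corollary 3.* The right side of the equation for $m$ is continuous, non-increasing and zero at $m=1$. So the solution exists and is unique.

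For the upper bound, split the integrals in (3) at $u=m$. Since $\sum_t\Delta_tY_t=\sum_t\gamma^{\mathsf S}_t\bar x_t$, the parts with $u<m$ total at most $m\Gamma^{\mathsf S}$. As in (A.8), the other parts total at most $\Gamma^{\mathsf S}\sum_iJ_{\theta_i}((V_i-m)_+)$. By Th. 3, this is at most $1.445\,m\Gamma^{\mathsf S}$.

For the lower bound, let $w=\mathbb P[\max_iV_i\le m]$. The constant price $m$ earns at least $(1-w)m\Gamma^{\mathsf S}$. Alternatively, serve only the first buyer with $V_i>m$, using the optimal single-buyer rule for $(V_i-m)_+$. This rule is admissible, and it scales each single-buyer rule by a constant that is at least $w$.

Each buyer's term in $\Phi$ is positively homogeneous. So Prop. 2 and Th. 3 give revenue at least $0.885\,w\gamma_{\mathsf S}m\Gamma^{\mathsf S}$. Finally, $\max\{1-w,\,0.885\,w\}>0.46$. $\square$
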